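# Quadratic Time Is Optimal under SETH for the Row-and-Column $\ell_0$ Sparse Group Lasso Step on Tall, Well-Conditioned Layers

Claude

*Autonomous unpublished manuscript*

**Abstract:** Pruning a network with the $\ell_0$ sparse group lasso requires a nonconvex proximal step at every iteration. For disjoint groups, this step is solved exactly by sorting. We study the simplest overlapping case, in which both the rows and the columns of an $n\times d$ weight matrix are groups. Under the Strong Exponential Time Hypothesis (SETH), no algorithm solves the step to $B$ bits in time $n^{2-\delta}\,\mathrm{poly}(d,B)$, for any $\delta>0$. Conversely, a randomized algorithm finds a global solution in time $n^{2+o(1)}\,\mathrm{poly}(d,B,\kappa)$. Here $\kappa$ bounds the ratio of the column penalty to the smallest nonzero column norm of a solution. The hard instances have $\kappa=3$, so the exponent of $n$ is optimal under SETH. The algorithm rests on a result of independent interest: an integer-valued submodular function on $\{1,\dots,q\}^d$, bounded by $M$, can be minimized exactly with $q\,\mathrm{poly}(d,\log qM)$ evaluations, with high probability.

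**Keywords:** model compression; sparse group lasso; proximal operator; submodular minimization; fine-grained complexity

## 1. Introduction

A pruned network benefits from two kinds of zeros. Deleting a row or column of a weight matrix shrinks the matrix product, and deleting single weights from what remains helps sparse accelerators. The MobilePrune method of Shao et al. [1] obtains both kinds by adding an $\ell_0$ penalty to a group lasso penalty. It is practical because, for disjoint groups, the proximal step can be solved globally by sorting.

Shao et al. also propose the penalty for trees and overlapping groups. For a two-level tree they give a local iteration, and for crossing groups they give no exact algorithm. Crossing groups appear as soon as one prunes both the inputs and the outputs of a layer [2]. For $Y\in\mathbb R^{n\times d}$ and $\lambda,\gamma,\eta>0$, the proximal step is then

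$$
\min_X\ P(X):=\tfrac12\|X-Y\|_F^2+\lambda\sum_{i=1}^n\|X_{i:}\|+\gamma\sum_{j=1}^d\|X_{:j}\|+\eta\|X\|_0, \tag{1}
$$

where $\|\cdot\|$ is the Euclidean norm. We ask whether exact $\ell_0$ optimization can remain nearly as cheap as sorting.

Three observations guide the answer. First, the rows interact only through the $d$ column norms, and the objective is submodular in these norms. Second, optimal supports are nested as one column norm increases, so only about $nd$ of them matter along each axis. Third, many supports can be almost perfectly tied, and breaking the tie can encode a search over all pairs of two long lists.

These observations lead to three results.

- **Submodular minimization on a grid (Theorem 1).** A randomized algorithm minimizes an integer-valued submodular function on a product of $d$ chains. Its number of evaluations is nearly linear in the chain length, and polynomial in $d$ and the bit length of the values.
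- **A quadratic algorithm (Theorem 2).** Problem (1) can be solved globally to $B$ bits in randomized time $n^{2+o(1)}\mathrm{poly}(d,B,\kappa)$, provided that some minimizer has no nonzero column of norm below $\gamma/\kappa$.
- **A matching lower bound (Theorem 3).** Under SETH, the exponent 2 cannot be lowered, even when $\lambda=\gamma=1$, $\kappa=3$ and $B=O(\log n)$.

If any one of the three penalties is removed, the dependence on $n$ becomes nearly linear. The two bounds determine the dependence on $n$, and so are informative for tall layers. The polynomial in $d$ is large, and we make no claim of practical speed.

Section 2 reviews earlier work and Section 3 outlines the proofs. Section 4 develops the algorithms, Section 5 proves the lower bound, and Section 6 concludes.

## 2. Related Work

### 2.1. Structured Sparsity for Deep Learning Models

Wen et al. [2] penalize filters and channels simultaneously. Without the $\ell_0$ term, the proximal step has a closed form for trees [3] and can be treated by dual methods for general overlaps [4]. Bui et al. [5] combine the group lasso with an $\ell_0$ penalty and prove that accumulation points of their method are block-coordinate minimizers. Selecting a prescribed number of overlapping groups is NP-hard [6], but that is a different problem from (1).

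### 2.2. Exact Algorithms for the $\ell_0$ Penalty

Partial minimization preserves submodularity [7,8]. Han, Gómez and Pang [9] use this fact to reduce convex submodular problems with indicator variables to submodular set-function minimization. This route gives a polynomial algorithm for (1). With the method of [10], it uses $\tilde O((nd)^2)$ convex solves and takes time cubic in $n$.

Submodular functions on $\{1,\dots,q\}^d$ are also called Monge arrays. Aggarwal and Park [11] search them with $O(dq\log^{d-2}q)$ evaluations, which is exponential in $d$. Set-function methods [10] are polynomial in $d$ but quadratic in $q$. First-order methods [8,12] depend polynomially on the inverse accuracy. To our knowledge, Theorem 1 is the first bound that avoids all three costs.

We borrow the median recursion from [11], the accumulation of precedence constraints from [13], and the perturbed-leader method from [14]. We also use the following result [15,16]: a maximum flow in a graph with $E$ arcs and integer capacities at most $U$ can be computed deterministically in time $E^{1+o(1)}\log^{O(1)}U$.

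### 2.3. Conditional Lower Bounds

The Orthogonal Vectors (OV) problem asks whether two lists of $m$ Boolean vectors contain an orthogonal pair, one vector from each list. We use SETH, for bounded-error randomized algorithms, only through this consequence [17,18]:

> For every $\delta>0$ there is $C_0$ such that OV in dimension $\lceil C_0\log_2m\rceil$ cannot be solved in time $O(m^{2-\delta})$.

Earlier reductions extract orthogonality from kernel computations at high precision [19,20]. We know of no earlier fine-grained lower bound for the $\ell_0$ sparse group lasso.

## 3. Overview

We first reduce (1) to a submodular function $F$ of $d$ column scales. One evaluation of $F$ takes time nearly linear in $n$.

For the upper bound, we repeatedly refine a grid of scales. Nestedness and strict convexity show that only $O(nd^{3/2}\sqrt\kappa)$ values per axis survive each refinement. On each grid we maintain a sublattice that contains a minimizer, and halve the range of the function on it in every phase. Linear lower bounds can be very steep on such a sublattice. The main new step is a truncation that makes them bounded while keeping them representable by cuts.

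For the lower bound, we create one local minimum for each vector in the first OV list. Homogeneity lets us give all these minima exactly the same value. A small signed perturbation, built from the second list, then lowers those that have an orthogonal partner.

## 4. Methods

### 4.1. $\ell_0$ Sparse Group Lasso with Row and Column Groups

Let $P^*=\min P$. The data in (1) and the tolerance $\varepsilon$ are rational numbers with at most $B$ bits each. After changing signs we may assume $Y\ge0$. Clipping then shows that every minimizer satisfies $0\le X\le Y$.

Write $\wedge$ and $\vee$ for the coordinatewise minimum and maximum. A function $f$ is *submodular* if $f(x\wedge y)+f(x\vee y)\le f(x)+f(y)$. Using the standard variational form of a norm, define

$$
J(X,t)=\tfrac12\|X-Y\|_F^2+\lambda\sum_i\|X_{i:}\|+\eta\|X\|_0+\frac\gamma2\sum_j\Big(\frac{\|X_{:j}\|^2}{t_j}+t_j\Big).
$$

Its domain consists of all $X,t\ge0$ such that $X_{:j}=0$ whenever $t_j=0$, with $0/0=0$. We have $J(X,t)\ge P(X)$, with equality at $t_j=\|X_{:j}\|$. Hence $F(t):=\min_XJ(X,t)$ has minimum $P^*$. In the variables $c_j=t_j/(t_j+\gamma)$,

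$$
F(t)=\tfrac12\|Y\|_F^2+\frac\gamma2\sum_jt_j-\sum_iG(Y_{i:},c), \tag{2}
$$

where the *gain* of a row $y$ is

$$
G(y,c)=\max_x\Big\{\langle y,x\rangle-\sum_j\frac{x_j^2}{2c_j}-\lambda\|x\|-\eta\|x\|_0\Big\}. \tag{3}
$$

**Lemma 1.** *The functions $J$ and $F$ are submodular. If the entries of $t$ have $b$ bits, then $F(t)$ and a matrix attaining it can be computed to objective error $2^{-b}$ in time $n\,\mathrm{poly}(d,B,b,\log n)$.*

**Proof.** Functions of one coordinate are modular. The Euclidean norm and $x^2/t$ have nonpositive mixed derivatives on the positive orthant. The inequality extends to the boundary by continuity for the norm, and for $x^2/t$ because $(0,0)$ is comparable with every point. Thus $J$ is submodular. Applying its inequality to minimizers for $t$ and $t'$ proves the claim for $F$.

To evaluate (3), discard the columns with $c_j=0$ and put $b_j=1/c_j$. Suppose that a maximizer has norm $\tau>0$, and replace $\|x\|$ by $(\|x\|^2/\tau+\tau)/2$. This gives a separable lower bound on the objective that is tight at the maximizer, so its own maximizers are optimal. One of them has support
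$$\{j:\ y_j^2-2\eta b_j>2\eta\lambda/\tau\}.$$
It therefore suffices to try the prefixes $S$ in decreasing order of $y_j^2-2\eta b_j$.

On a fixed $S$, the maximizer without the $\ell_0$ term is zero if $\|y_S\|\le\lambda$. Otherwise it is given by

$$
x_j=\frac{\tau y_j}{\lambda+b_j\tau}\quad(j\in S),\qquad\sum_{j\in S}\frac{y_j^2}{(\lambda+b_j\tau)^2}=1, \tag{4}
$$

and $\tau$ is found by bisection. $\square$

### 4.2. Exact Submodular Minimization on a Grid

A *slice* is a set obtained by fixing one coordinate.

**Theorem 1.** *Let $q,M\ge2$ and $0<p<1/2$. Let $f$ be submodular on a product of $d$ chains, each with at most $q$ elements, and let it take integer values in $[-M,M]$. With probability at least $1-p$, one can find a minimizer of $f$, and a minimizer on every slice, using $q\Lambda$ evaluations and $q^{2+o(1)}\Lambda$ additional time, where*
$$\Lambda=\big(d\log(qM/p)\big)^{O(1)}.$$

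Linear dependence on $q$ is necessary, since any function of the first coordinate alone is submodular. We prove the theorem after two lemmas.

#### 4.2.1. Bounded Lower Models

A *staircase set* is a subset of the grid of the form

$$
L=\{x\in A_1\times\dots\times A_d:\ x_j\ge\phi_{ij}(x_i)\text{ for all }i\ne j\},
$$

where the $\phi_{ij}$ are nondecreasing. The elements of the $A_j$ are its *labels*, and $s=\sum_j|A_j|$ is their number. A staircase set is closed under $\wedge$ and $\vee$, and its intersection with a box is again a staircase set.

Propagating the constraints detects emptiness, or finds the least and greatest points, in $O(d^2s)$ steps. After deleting labels outside these two points, we may assume that both extreme corners of $\prod_jA_j$ lie in $L$.

Encode $x$ by the bits $z_{j,a}=\mathbf 1[x_j\ge a]$, omitting the lowest label of each axis. The points of $L$ correspond to the bit vectors that satisfy $O(ds)$ implications $z_u\le z_v$. A *cut function* is an affine function of the bits plus a nonnegative combination of terms $z_u(1-z_v)$. It can be minimized over $L$ by one minimum cut.

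In the next two lemmas, $L$ is nonempty and $\max_Lf-\min_Lf\le\Delta$ for an integer $1\le\Delta\le2M$. We subtract a constant so that $f$ vanishes at the least point of $L$. Thus $|f|\le\Delta$ on $L$. Put $D=2d^2\Delta$.

**Lemma 2.** *Given a chain $C\subseteq L$, one can use $s$ evaluations and one maximum flow to construct a separable function $\ell$ and a cut function $g$ with $O(d^2s)$ terms such that*

$$
\ell=f\ \text{ on }C,\qquad\ell\le g\le f\ \text{ on }L,\qquad\Delta-D\le g\le\Delta\ \text{ on }L.
$$

*The coefficients of $g$ are integers of size $(sM)^{O(1)}$. In particular, at most $\exp(O(d^2s\log(sM)))$ functions $g$ can arise.*

**Proof.** Extend $C$ to a maximal chain $p^0<p^1<\cdots$ of $\prod_jA_j$. If step $r$ raises coordinate $j$ to label $a$, give $z_{j,a}$ the coefficient $f(p^r)-f(p^{r-1})$. Let $\ell$ be the resulting linear function. It agrees with $f$ on the chain.

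For any $x$, the increment $f(x\wedge p^r)-f(x\wedge p^{r-1})$ is zero if $x_j<a$. Otherwise, by submodularity, it is at least $f(p^r)-f(p^{r-1})$. Summing gives the usual greedy inequality $\ell\le f$.

Maximizing $\ell$ over $L$ is a maximum closure problem. Its linear relaxation is integral, and one maximum flow gives an integral optimal dual solution [21]. That solution is an identity

$$
\max_L\ell-\ell=\sum_u\alpha_uz_u+\sum_u\beta_u(1-z_u)+\sum_{u\to v}\varphi_{uv}(z_v-z_u).
$$

The last sum runs over the implications, and all coefficients are nonnegative integers of size $(sM)^{O(1)}$.

Group the terms by the ordered pair of axes involved. Add the constant $\Delta-\max_L\ell\ge0$ to one of the single-axis groups. We obtain
$$\Delta-\ell=\sum_{i,j}h_{ij},\qquad h_{ij}\ge0\text{ on }L.$$
Here $h_{ii}$ depends only on $x_i$. For $i\ne j$, we have $h_{ij}=V(x_j)-V'(x_i)$ with nondecreasing functions $V,V'$. Define

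$$
g=\Delta-\sum_{i,j}\min(h_{ij},2\Delta). \tag{5}
$$

Then $g\ge\ell$ and $\Delta-D\le g\le\Delta$ on $L$. If no term is truncated at a point of $L$, then $g=\ell\le f$ there. If some term is truncated, then $g\le-\Delta\le f$.

Finally, $-\min(h,2\Delta)=-h+(h-2\Delta)_+$, and for $i\ne j$,

$$
(h_{ij}-2\Delta)_+=\int\mathbf 1[V(x_j)>w]\;\mathbf 1[V'(x_i)+2\Delta\le w]\,dw .
$$

The first indicator is a bit or a constant. The second is the complement of a bit or a constant. The pair changes $O(s)$ times as $w$ increases, so $g$ is a cut function of the stated size. $\square$

#### 4.2.2. Approximate Minimization on a Staircase Set

**Lemma 3.** *Let $0<\delta\le\Delta$. With probability at least $1-p$, Algorithm 1 returns $x\in L$ with $f(x)\le\min_Lf+\delta$. It uses $s\Lambda'$ evaluations and $s^{2+o(1)}\Lambda'$ time, where $\Lambda'=\big(d(\Delta/\delta)\log(qM/p)\big)^{O(1)}$.*

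---

**Algorithm 1** Approximate minimization on $L$

Set $\rho=\delta/(6dD^2)$ and $T=\lceil3d(1+\ln s)/(\rho\delta)\rceil$. The number $R$ is specified in the proof.

**For** $k=1,\dots,T$:

1. Repeat $R$ times independently: draw independent integers $N_{j,a}\ge0$ with $\Pr[N_{j,a}=u]\propto e^{-\rho u}$, and record a minimizer over $L$ of $\sum_{l<k}g_l(x)-\sum_jN_{j,x_j}$. Break ties by a fixed rule.
2. Sort each coordinate of the $R$ recorded points separately, obtaining a chain $C_k$.
3. Apply Lemma 2 to $C_k$, obtaining $\ell_k$ and $g_k$.

**Return** the best point in $C_1\cup\dots\cup C_T$.

---

**Proof.** Let $\pi_k$ be the distribution of one recorded point, given $g_1,\dots,g_{k-1}$. We first prove a bound that holds for every fixed sequence of models, following [14].

Suppose that a noise vector selects $x$ in round $k$. Add $D+1$ to its $d$ entries $N_{j,x_j}$. Then $x$ is the unique minimizer even after $g_k$ is added. This map on noise vectors is injective, so
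$$\pi_{k+1}(x)\ge e^{-\rho d(D+1)}\pi_k(x).$$
Consequently,
$$\mathbb E_{\pi_k}g_k\le\mathbb E_{\pi_{k+1}}g_k+\rho d(D+1)D\le\mathbb E_{\pi_{k+1}}g_k+\delta/3.$$

For one fixed noise vector, let $x^k$ be the point it selects in round $k$. Induction on $T$ gives, for every $x\in L$,
$$\sum_{k=1}^Tg_k(x^{k+1})-\sum_jN_{j,x^1_j}\le\sum_{k=1}^Tg_k(x)-\sum_jN_{j,x_j}.$$
Take expectations, and use $g_k\le f$ and $\mathbb E\max_{j,a}N_{j,a}\le(1+\ln s)/\rho$. This yields

$$
\frac1T\sum_k\mathbb E_{\pi_k}g_k\le\min_Lf+\frac{2\delta}3. \tag{6}
$$

The model $g_k$ depends on the samples of round $k$, so we apply Hoeffding's inequality to all models allowed by Lemma 2. For a suitable
$$R=O\big((D/\delta)^2\,(d^2s\log(sM)+\log(T/p))\big),$$
with probability at least $1-p$, every such model has sample mean within $\delta/3$ of its expectation in every round.

Sorting can be performed by replacing pairs with their meet and join, so $C_k\subseteq L$. It also preserves the mean of every separable function. Counting multiplicities, the mean of $f$ on $C_k$ therefore equals the sample mean of $\ell_k$. This is at most the sample mean of $g_k$, and hence at most $\mathbb E_{\pi_k}g_k+\delta/3$. Together with (6), this proves the accuracy.

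The algorithm uses $Ts$ evaluations and $T(R+1)$ maximum flows, each on $O(Td^2s)$ arcs. Truncating the noise and sampling it with finite precision costs only further logarithmic factors and an arbitrarily small part of the failure probability. $\square$

#### 4.2.3. Shrinking the Lattice

**Proof of Theorem 1.** The minimizers of $f$ on a nonempty sublattice $A$ form a sublattice. Write $\operatorname{lm}(A)$ for the least one. We use the following comparison principle [7]:

$$
\text{if }x\wedge x'\in A\text{ and }x\vee x'\in A'\text{ for all }x\in A,\ x'\in A',\text{ then }\operatorname{lm}(A)\le\operatorname{lm}(A'). \tag{7}
$$

Indeed, submodularity shows that the meet of the two least minimizers also minimizes $f$ on $A$.

Let $x^\circ$ be the least global minimizer and $f^*$ its value. We maintain a staircase set $L$ and an integer $\Delta$ such that $x^\circ\in L$, every label occurs in a point of $L$, and $f\le f^*+\Delta$ on $L$. Initially $L$ is the whole grid and $\Delta=2M$. Put
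$$H=\lceil\log_2q\rceil,\qquad\delta=\frac{\Delta}{8d^3H(H+1)},\qquad\theta=\frac\Delta{4d^2}.$$
Assume for now that every call to Algorithm 1 succeeds.

*Step 1: an approximate minimizer below the least minimizer.* Given a nonempty staircase set $A\subseteq L$, we find $y\in A$ with

$$
y\le\operatorname{lm}(A),\qquad f(y)\le\min_Af+2dH\delta. \tag{8}
$$

Split the labels of one axis in half, and let $A'$ be the lower part of $A$. Let $v$ and $v'$ be the values returned by Algorithm 1 on $A$ and $A'$, with $v'=\infty$ if $A'$ is empty.

- If $v'\le v+\delta$, replace $A$ by $A'$. The minimum rises by at most $2\delta$, and by (7) the least minimizer does not increase.
- Otherwise $A'$ contains no minimizer of $f$ on $A$. Replace $A$ by $A\setminus A'$, which changes neither quantity.

After at most $dH$ splits one point remains, and it satisfies (8).

*Step 2: all slices.* Fix an axis $i$, and write $A^a=\{x\in A:x_i=a\}$. Starting from $A=L$, take the median label $a$ of this axis and apply Step 1 to $A^a$. Call the result $y=y^{i,a}$. Recurse on
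$$A\cap\{x\le y,\ x_i<a\}\qquad\text{and}\qquad A\cap\{x\ge y,\ x_i>a\}.$$

For $b>a$, (7) gives $\operatorname{lm}(A^b)\ge\operatorname{lm}(A^a)\ge y$. The upper restriction therefore retains this least minimizer. For $b<a$ and $x\in A^b$, the point $x\wedge y$ lies in the restricted slice, and
$$f(x\wedge y)\le f(x)+f(y)-f(x\vee y)\le f(x)+2dH\delta,$$
because $x\vee y\in A^a$. By (7), the least minimizer of that slice does not increase.

The recursion has at most $H+1$ levels, and no slice becomes empty. Hence, for every label $a$,

$$
y^{i,a}\in L^a,\qquad y^{i,a}\le\operatorname{lm}(L^a),\qquad f(y^{i,a})\le\min_{L^a}f+\theta. \tag{9}
$$

At one level of the recursion there are at most $q$ boxes, and their ranges on each axis overlap only at endpoints. They have at most $2dq$ labels in total. By Lemma 3, this step takes $q\Lambda$ evaluations and $q^{2+o(1)}\Lambda$ time over all axes.

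*Step 3: the new lattice.* Let $\mathcal K$ consist of the points $y^{i,a}$ whose value is within $\theta$ of the best value among them. By (9), every point of $\mathcal K$ has value at most $f^*+2\theta$. Also, for each $i$, the set $\mathcal K$ contains $y^{i,x_i^\circ}\le x^\circ$.

The new labels are the coordinates that occur in $\mathcal K$. Define
$$m^{i,a}=\bigwedge\{y\in\mathcal K:y_i\ge a\},\qquad L'=\{x:\ x\ge m^{i,x_i}\text{ for all }i\}.$$
This is a staircase set containing $\mathcal K$ and $x^\circ$.

Each $m^{i,a}$ has $i$th coordinate $a$ and is the meet of at most $d$ points of $\mathcal K$. Each $x\in L'$ equals $\bigvee_im^{i,x_i}$. The nonnegative submodular function $f-f^*$ is subadditive under both $\wedge$ and $\vee$. Thus
$$f(x)-f^*\le2d^2\theta=\Delta/2\qquad(x\in L').$$
Replace $(L,\Delta)$ by $(L',\lfloor\Delta/2\rfloor)$. After $O(\log M)$ phases $\Delta=0$, and every point of $L$ is a minimizer.

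To minimize on every slice, run the recursion of Step 2 on the whole grid, using this exact algorithm in place of Step 1. Meeting or joining with an exact slice minimizer loses nothing, and the same label count applies. In total there are $q\Lambda$ calls to Algorithm 1. A union bound, with a correspondingly smaller failure probability per call, completes the proof. $\square$

### 4.3. Efficient Computation of the Proximal Operator

Call an integer $\kappa\ge1$ *admissible* if some minimizer of (1) has every column either zero or of norm at least $\gamma/\kappa$. Zeroing an entry of a minimizer shows that $|X_{ij}||Y_{ij}|\ge\eta$ whenever $X_{ij}\ne0$. Every positive integer $\kappa\ge\gamma\max_{ij}|Y_{ij}|/\eta$ is therefore admissible. The ratio $\gamma/\eta$ is unchanged when the penalties are multiplied by a step size.

**Theorem 2.** *Given an admissible $\kappa$, Algorithm 2 returns $X$ with $P(X)\le P^*+\varepsilon$, with probability at least $2/3$, in time $n^{2+o(1)}(dB\kappa)^{O(1)}$.*

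The algorithm uses labels $r_j=\sqrt{t_j}$. A label $r\ge0$ is *allowed* if $r=0$ or $r^2\ge\gamma/\kappa$.

---

**Algorithm 2** Global computation of the proximal step

Let $h$ be the least power of two with $h^2\ge\max(1,\gamma,\|Y\|_F)$. Start with the labels $\{0,h\}$ on each axis.

**Repeat:**

1. Put $e=2\gamma dh^2$. Compute all slice minima of $F$ on the current grid to within $e$.
2. If $4e\le\varepsilon$, take the best computed grid point $t$ and **return** $X$ with $J(X,t)\le F(t)+e$.
3. Keep the labels whose computed slice minimum is within $3e$ of the smallest computed value.
4. Replace each kept label $r$ by the allowed members of $\{r,r-h/2\}$, and halve $h$.

---

**Proof.** *Implementation of line 1.* Number the labels of each axis consecutively by $k_j\in\{1,\dots,q\}$. Put $\nu=e/(1+2d^2q^2)$. Lemma 1 gives a deterministic integer-valued function $\hat F$ with $|\hat F-F/\nu|\le1$. The function
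$$f(k)=\hat F(k)-4\sum_{i<j}k_ik_j$$
has nonpositive mixed second differences, so it is submodular. Also $|\nu f-F|\le e$. Apply Theorem 1 to $f$.

*Correctness.* Let $X^*$ witness the admissibility of $\kappa$, and put $r_j^*=\|X^*_{:j}\|^{1/2}$. We claim that the grid always contains the point $r_j=h\lceil r_j^*/h\rceil$. This holds initially. At that point,

$$
F(t)\le J(X^*,t)=P^*+\frac\gamma2\sum_j\frac{(r_j^2-r_j^{*2})^2}{r_j^2}\le P^*+e.
$$

Its labels have computed slice minima at most $P^*+2e$, while all computed values are at least $P^*-e$. They are therefore kept, and line 4 supplies the rounding of $r^*$ for the next mesh. At termination, $F(t)\le P^*+3e$ and $P(X)\le P^*+4e$.

*Size of the grid.* Fix an axis $j$. For each nonzero kept label $r$, choose a minimizer of $J$ subject only to $t_j=r^2$. Its value is at most $P^*+6e$.

By submodularity, the join of the minimizers for two labels is a minimizer for the larger label. We may therefore choose these minimizers to increase with $r$. Their matrices then have at most $nd+1$ distinct supports.

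Suppose that labels $r,r'$ have the same support, and put $a=r^2$, $a'=r'^2$. Take the midpoint of their minimizers in the coordinates $(X,c)$. On a fixed support, $J-\frac\gamma2t_j$ is convex in these coordinates. At the midpoint, $t_j+\gamma=\gamma/(1-c_j)$ is the harmonic mean of $a+\gamma$ and $a'+\gamma$. Since $J\ge P^*$ everywhere,

$$
\frac\gamma4\cdot\frac{(a-a')^2}{a+a'+2\gamma}\le6e .
$$

Both labels are allowed, so $a+a'+2\gamma\le(1+\kappa)(r+r')^2$. It follows that
$$|r-r'|\le h\sqrt{48d(1+\kappa)}.$$
Every axis therefore has $q=O(nd^{3/2}\sqrt\kappa)$ labels in every round.

*Running time.* There are $O(B+\log nd)$ rounds, and we divide the failure probability among them. Up to factors polynomial in $d$, $B$ and $\log(n\kappa)$, each round uses $q$ evaluations of cost $n$, and $q^{2+o(1)}$ further time. $\square$

## 5. Lower Bound: Setup and Results

**Theorem 3.** *Assume SETH for randomized algorithms. For every $0<\delta<1$ and $a\ge0$, there is a constant $C$ such that no bounded-error algorithm running in time $O(n^{2-\delta}d^a)$ finds $X$ with $P(X)\le P^*+n^{-C}$ on all instances with the following properties:*

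1. *$\lambda=\gamma=1$ and $d\le n^\delta$;*
2. *$\eta$ and the entries of $Y$ lie in $[0,4]$ and have at most $C\log_2n$ bits;*
3. *every column of every minimizer has norm at least $1/3$.*

*In particular, time $n^{2-\delta}(dB\kappa)^{O(1)}$ is impossible.*

### 5.1. Construction of the Layer

Take the constant $C_0$ for which OV has no $O(m^{2-\delta/2})$ algorithm. Let the two lists be $\beta^0,\dots,\beta^{m-1}$ and $\mathcal A$. Fix an integer $K\ge4C_0(a+3)/\delta$, and split the coordinates into $K$ equal blocks, padding with zeros. A block takes one of $v=O(m^{C_0/K})$ values, which we call *symbols*.

Below, $m$ is large and implicit constants may depend on $K$. Set $d=3Kv$, let $Q\in[md,2md)$ be a power of two, and put

$$
\zeta=Q^{-1},\qquad\eta=Q^{-4},\qquad\omega=Q^{-10},\qquad\xi=Q^{-11K-4}.
$$

Write $G_0$ for the gain (3) with $\lambda=1$ and the $\ell_0$ term omitted, and $x(y,c)$ for its maximizer. Their properties are collected in Appendix A. Put $U(c)=c/(2(1-c))$. With $t=c/(1-c)$,

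$$
U=\frac t2,\qquad U'=\frac{(1+t)^2}2,\qquad U-cU'=-\frac{t^2}2,\qquad U''\ge1. \tag{10}
$$

**Columns.** Each block has one column for each symbol and $2v$ dummy columns. The $K$ columns that spell $\beta^k$ are called *hot at step $k$*.

**Test rows.** For each $\alpha\in\mathcal A$, divide the columns of block $l$ into three classes of size $v$:

- $\mathcal C_l^{1}$ contains the symbols orthogonal to the $l$th block of $\alpha$, padded with dummies.
- $\mathcal C_l^{0}$ contains the other symbols, padded with dummies.
- $\mathcal C_l^{-1}$ contains only dummies.

For each $\sigma\in\{-1,0,1\}^K$, create a row supported on $\bigcup_l\mathcal C_l^{\sigma_l}$, with equal positive entries and norm $1+\zeta$. Its *sign* is $\prod_l\sigma_l\in\{-1,0,1\}$.

**Link rows.** For each $j<d$, create a row with entries 1 in columns $j$ and $j+1$, and zeros elsewhere.

Let $\Psi(c)$ be the sum of $G_0(y,c)$ over the $O(m)$ test and link rows. It is concave and positively homogeneous of degree one.

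**Control rows.** For $0\le k<m$, define

$$
t_j^k=\sqrt{1+2k\eta+\omega\,\mathbf 1[j\text{ is hot at step }k]},\qquad c_j^k=\frac{t_j^k}{1+t_j^k},\qquad W_j^k=U'(c_j^k)-\partial_j\Psi(c^k).
$$

Put $w_{j0}=W_j^0$, and $w_{jk}=W_j^k-W_j^{k-1}$ for $k\ge1$. Lemma 4 shows that these numbers are positive. For each pair $(j,k)$, create a row whose only nonzero entry is $1+\sqrt{2w_{jk}}$, in column $j$. Its gain is $(w_{jk}c_j-\eta)_+$.

**Perturbation.** Finally, multiply each test row by $1+\xi\cdot\text{sign}$. This gives the matrix $Y$, which has $md\le n=O(md)$ rows. The quantities $\Psi$ and $W_j^k$ always refer to the unperturbed rows.

### 5.2. Proof of the Lower Bound

For $\mathbf k\in\{0,\dots,m-1\}^d$ and $c\in[1/4,1)^d$, define

$$
E_{\mathbf k}(c)=\sum_j\big(U(c_j)-W_j^{k_j}c_j+k_j\eta\big)-\Psi(c),\qquad E^*=-\frac{d+K\omega}2 .
$$

**Lemma 4.** *The construction has the following properties.*

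1. *$1.9\le w_{j0}\le2.1$ and $3\eta\ge w_{j1}>\dots>w_{j,m-1}\ge\eta/2$.*
2. *If $\mathbf k=(k,\dots,k)$, then $E_{\mathbf k}(c^k)=E^*$ and $E_{\mathbf k}(c)\ge E^*+\frac12\|c-c^k\|^2$.*
3. *For every other $\mathbf k$, we have $E_{\mathbf k}(c)\ge E^*+\Omega(\eta^2)$.*

**Proof.** Use bars for the quantities obtained by setting $\omega=0$, so that $\bar c^k$ is a scalar. By homogeneity, $\nabla\Psi$ is constant on the positive diagonal. Call its value $p$. Then $\bar W_j^k=U'(\bar c^k)-p_j$, and Lemma A1 gives

$$
0\le p_j\le(1-2^{-1/2})^2+O(m\zeta^2)<0.09,\qquad|W_j^k-\bar W_j^k|=O(m\omega).
$$

Moreover, $\bar w_{j0}=2-p_j$, and $\bar w_{jk}=\eta+\bar t^k-\bar t^{k-1}\in(\eta,2\eta]$ for $k\ge1$. These last numbers decrease in steps of $(1+o(1))\eta^2$. Since $m\omega=o(\eta^2)$, part 1 follows.

For part 2, the function $E_{\mathbf k}$ is 1-strongly convex and is stationary at $c^k$ by construction. Euler's identity $\Psi(c)=\langle c,\nabla\Psi(c)\rangle$ and (10) give
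$$E_{\mathbf k}(c^k)=-\tfrac12\sum_j(t_j^k)^2+dk\eta=E^*.$$

For part 3, concavity, homogeneity and Lemma A1(3) give
$$\Psi(c)\le\langle p,c\rangle-a_0\sum_{j<d}(c_j-c_{j+1})^2.$$
Combining this with (10), we obtain

$$
\bar E_{\mathbf k}(c)\ge-\frac d2+\frac12\sum_j(c_j-\bar c^{k_j})^2+a_0\sum_{j<d}(c_j-c_{j+1})^2 .
$$

For some $j$ we have $k_j\ne k_{j+1}$, and hence $|\bar c^{k_j}-\bar c^{k_{j+1}}|=\Omega(\eta)$. The right side is therefore at least $-d/2+\Omega(\eta^2)$. Finally, $|E_{\mathbf k}-\bar E_{\mathbf k}|=O(md\omega)=o(\eta^2)$ and $E^*\le-d/2$. $\square$

**Proof of Theorem 3.** By (2),
$$P^*-\tfrac12\|Y\|_F^2=\min_{c\in[0,1)^d}E(c),\qquad E(c)=\sum_jU(c_j)-\sum_iG(Y_{i:},c).$$

*All columns stay large.* Every gain is nondecreasing in $c_j$. For $w\ge3/2$, the function $U(c)-(wc-\eta)_+$ is nonnegative on $[0,\eta/w]$, strictly decreasing on $[\eta/w,1/4]$, and negative at $1/4$. Applying this with $w=w_{j0}$ shows that every minimizer of $E$ has $c_j\ge1/4$, that is, $t_j\ge1/3$. This proves property 3. From now on, $c\in[1/4,1)^d$.

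*Test and link rows are fully active.* Restricting such a row $y$ to a proper subset of its support leaves norm at most 1, and so gives no gain. On its full support,
$$G_0(y,c)\ge(\|y\|-1)^2/8\ge\zeta^2/32>d\eta.$$
Thus $G(y,c)=G_0(y,c)-\eta\|y\|_0$ for these rows.

*The effect of the perturbation.* Summing over the unperturbed test rows, define
$$\Pi(c)=\sum_y\operatorname{sign}(y)\,\langle y,x(y,c)\rangle.$$
By Lemma A1, both $|\Pi|$ and its Lipschitz constant are $O(m)$. The same lemma shows that the perturbation increases the total gain by $\xi\Pi(c)+O(m\xi^2)$.

By Lemma 4(1), the control rows of column $j$ have total gain $\max_k(W_j^kc_j-k\eta)-\eta$. Let $s_0$ be $d$ plus the number of nonzero entries in the test and link rows. Then

$$
E(c)=\eta s_0+\min_{\mathbf k}E_{\mathbf k}(c)-\xi\Pi(c)+O(m\xi^2).
$$

Since $m\xi=o(\eta^2)$, Lemma 4(3) excludes nonconstant $\mathbf k$. By Lemma 4(2), moving away from $c^k$ gains at most $O(m^2\xi^2)$. Hence

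$$
\min E=\eta s_0+E^*-\xi\max_k\Pi(c^k)+O(m^2\xi^2). \tag{11}
$$

*Counting orthogonal vectors.* At $c^k$, the number $\langle y,x(y,c^k)\rangle$ depends only on the number $r$ of hot columns in the test row. Call it $\psi_k(r)$. Fix $\alpha\in\mathcal A$.

If $\alpha$ is not orthogonal to $\beta^k$, then some hot column lies in a class $\mathcal C_l^0$. Exchanging $\sigma_l=1$ and $\sigma_l=-1$ preserves $r$ and reverses the sign. The rows of $\alpha$ therefore contribute zero to $\Pi(c^k)$.

If $\alpha$ is orthogonal to $\beta^k$, then every hot column lies in its class $\mathcal C_l^1$. The contribution is
$$\sum_{r=0}^K(-1)^{K-r}\binom Kr\psi_k(r),$$
which is positive and $\Omega(\zeta(\omega/d)^K)$ by Lemma A2.

By (11), the quantity
$$P^*-\tfrac12\|Y\|_F^2-\eta s_0-E^*$$
is $O(Q^{-22K-6})$ in absolute value if there is no orthogonal pair. Otherwise it is at most $-\Omega(Q^{-22K-5})$. For large enough $C$, evaluating $P$ at an $n^{-C}$-optimal matrix decides the OV instance.

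*Bit length.* Since minimizers satisfy $\|X\|_F\le\|Y\|_F$, changing each entry of $Y$ by at most $\epsilon'$ changes $P^*-\frac12\|Y\|_F^2$ by $O(nd\epsilon')$. We may therefore round the entries to accuracy $Q^{-22K-10}$. The slopes $w_{j0}$ remain above $3/2$, so property 3 is preserved.

*Construction time.* We must compute all the vectors $\nabla\Psi(c^k)$ without examining all pairs $(\alpha,k)$. For each two columns in the same block, first count the vectors $\alpha$ that place them in the same class. This takes $O(md^2)$ time.

Now fix $k$, a column $j$ and a vector $\alpha$. Let $\chi=1$ if $j$ shares a class with the hot column of its block, and $\chi=0$ otherwise. Among the rows of $\alpha$ that contain $j$, exactly
$$\binom{K-1}r2^{K-1-r}$$
contain $r+\chi$ hot columns, for $0\le r<K$.

At step $k$, the contribution of $\alpha$ to $\partial_j\Psi(c^k)$ thus depends only on $\chi$ and on whether $j$ is hot. The precomputed counts and $O(d)$ bisections of (4) give the whole gradient, including the link rows.

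The layer is built in time $md^2\log^{O(1)}m$. Our choice of $K$ gives $d^{a+3}=O(m^{\delta/4})$, and in particular $d\le n^\delta$. The assumed algorithm would then solve OV in time $O(m^{2-\delta/2})$, contradicting SETH. $\square$

### 5.3. Ablation of the Penalties

The lower bound needs all three penalties.

- If $\lambda=0$ or $\gamma=0$, the groups are disjoint, and the sorting algorithm of [1, Theorem 1] applies.
- If $\eta=0$, then $J$ is jointly convex, so $F$ is a convex function of $d$ variables. The ellipsoid method [22] with the evaluation procedure of Lemma 1 takes time $n\,\mathrm{poly}(d,B,\log n)$.

## 6. Conclusions

For tall layers with bounded $\kappa$, the high-accuracy $\ell_0$ sparse group lasso step with row and column groups can be solved globally in almost quadratic time in the number of rows. Under SETH, this exponent is optimal. The sorting step behind MobilePrune therefore has no comparably fast extension to general overlapping groups, unless SETH fails.

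Two questions remain open. The first is whether the polynomial dependence on $\kappa$ in Theorem 2 can be removed. The second is the complexity for square layers, which our bounds do not determine.

## Appendix A

### Appendix A.1. Properties of a Single Row

**Lemma A1.** *For $c>0$, the following statements hold.*

1. *We have $G_0(y,c)=\min_{\|u\|\le1}\frac12\sum_jc_j(y_j-u_j)^2$. This function is concave, nondecreasing and homogeneous of degree one in $c$. It is differentiable, with $\nabla_yG_0=x(y,c)$ and $\partial_{c_j}G_0=x_j^2/(2c_j^2)$.*
2. *If $\|y\|,\|y'\|\le2$ and $c,c'\in[1/4,1]^d$, then $\|x(y,c)\|\le2$ and*
$$\|x(y,c)-x(y',c')\|\le\|y-y'\|+32\|c-c'\|_\infty.$$
3. *There is an absolute constant $a_0>0$ such that, for $y=(1,1)$ and $c\in(0,1]^2$,*
$$G_0(y,c)\le\langle\nabla_cG_0(y,\mathbf 1),c\rangle-a_0(c_1-c_2)^2.$$

**Proof.** For part 1, write $\|x\|=\max_{\|u\|\le1}\langle u,x\rangle$ and exchange the maximum and minimum. The maximizer $x$ is unique, so the envelope theorem gives the derivatives.

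For part 2, clipping gives $|x_j|\le|y_j|$. The objective defining $x$ is 1-strongly concave. Changing $(y,c)$ changes the gradient of its smooth part at $x$ by at most $\|y-y'\|+16\|x\|\|c-c'\|_\infty$, which proves the bound.

For part 3, put $\chi(s)=\frac12(1-\sqrt{1/2+s})^2$. Then $\chi'(0)<0$ and $\nabla_cG_0(y,\mathbf 1)=\chi(0)\mathbf 1$. For $|s|\le1/4$, choosing $u=(\sqrt{1/2+s},\sqrt{1/2-s})$ in part 1 gives
$$G_0(y,c)\le\chi(0)(c_1+c_2)+\chi'(0)s(c_1-c_2)+O(s^2).$$
Take $s$ to be a sufficiently small positive constant times $c_1-c_2$. $\square$

### Appendix A.2. The Finite Difference Used in the Proof of Theorem 3

**Lemma A2.** *For fixed $K$, there is $a_K>0$ such that, for all sufficiently large $m$ and all $k$,*
$$\sum_{r=0}^K(-1)^{K-r}\binom Kr\psi_k(r)\ge a_K\,\zeta\,(\omega/d)^K.$$

**Proof.** Let $b_0$ and $b_1$ be the values of $1/c_j^k$ on non-hot and hot columns, respectively. Uniformly in $k$, both tend to 2, and $\omega/3\le b_0-b_1\le\omega$.

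A test row has $d/3$ nonzero entries. Put $\varrho=3r(b_0-b_1)/d$. Equation (4) becomes

$$
\frac1{(1+b_0\tau)^2}+\frac{\varrho\,\tau\,(2+(b_0+b_1)\tau)}{(1+b_0\tau)^2(1+b_1\tau)^2}=\frac1{(1+\zeta)^2},
$$

and

$$
\psi_k(r)=(1+\zeta)^2\,\tau\Big(\frac1{1+b_0\tau}+\frac{\varrho\,\tau}{(1+b_0\tau)(1+b_1\tau)}\Big).
$$

The left side of the first equation is $1-2(b_0-\varrho)\tau+O(\tau^2)$. By the implicit function theorem, it has a solution analytic in $(\zeta,\varrho,b_0,b_1)$ near $(0,0,2,2)$, with
$$\tau=\frac\zeta{b_0-\varrho}+O(\zeta^2).$$
For our parameters, this is the unique positive solution of (4).

Thus $\psi_k/\zeta$ extends analytically to $\zeta=0$, where it equals $1/(b_0-\varrho)$. Its $K$th derivative in $\varrho$ is $K!/2^{K+1}$ at the base point, and is at least half of that in a fixed neighborhood. For large $m$, all relevant parameters lie in this neighborhood. The mean value theorem for a $K$th difference with step $3(b_0-b_1)/d\ge\omega/d$ proves the claim. $\square$
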